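# On the exact range of minimax optimality of Shiryaev–Roberts procedures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polunchenko and Tartakovsky (2010) found an exponential model in which the Shiryaev–Roberts procedure with a suitable deterministic starting point is exactly minimax in Pollak's sense, provided the mean time to false alarm $\gamma$ is below $2.2188$. We settle the question for all $\gamma$. In that model, some Shiryaev–Roberts procedure, with any threshold and any deterministic or random start, is minimax if and only if $\gamma\le 1+\{\sqrt3\,(1-\frac12\log3)\}^{-1}\approx2.2810$. We obtain the corresponding sharp result whenever the exponential rate increases by a factor of at most two. For a shift in a Gaussian mean, we prove that no Shiryaev–Roberts procedure is minimax, whatever the size of the shift and the value of $\gamma$.

## 1. Introduction and preliminaries

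Independent observations $X_1,X_2,\dots$ have a known density $f_\infty$ up to an unknown time $\nu\ge0$ and a known density $f_0$ afterwards. We write $\mathsf P_\nu$ and $\mathsf E_\nu$ for the corresponding probability and expectation, with $\nu=\infty$ meaning no change. Put $\Lambda_n=f_0(X_n)/f_\infty(X_n)$. Throughout, the two laws are equivalent and the $\mathsf P_\infty$-distribution function $F$ of $\Lambda_1$ is continuous.

A detection procedure is a stopping time $T\ge1$, which may use auxiliary randomization. Its average run length (ARL) to false alarm is $\mathsf E_\infty T$. Pollak (1985) measures its delay by
$$
\mathcal J_{\rm P}(T)=\sup_\nu D_\nu(T),\qquad D_\nu(T)=\mathsf E_\nu(T-\nu\mid T>\nu),
$$
where the supremum is over all $\nu$ with $\mathsf P_\infty(T>\nu)>0$. For $\gamma>1$, let
$$
\mathcal J^*(\gamma)=\inf\{\mathcal J_{\rm P}(T):\mathsf E_\infty T\ge\gamma\}.
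$$
A procedure attaining this infimum is *minimax at level $\gamma$*. A procedure is an *equalizer* if $D_\nu(T)$ does not depend on $\nu$.

The traditional candidates go back to Shiryaev (1963) and Roberts (1966). By an *SR-type procedure* we mean
$$
T=\inf\{n\ge1:R_n\ge A\},\qquad R_n=(1+R_{n-1})\Lambda_n, \tag{1}
$$
where $A>0$ and $R_0\ge0$ is independent of the observations. If $R_0=r$ is constant, this is the SR-$r$ procedure, and we write $T^r$ and $R_n^r$. If the law $\mathsf Q$ of $R_0$ is quasi-stationary, meaning that $R_n$ given $T>n$ again has law $\mathsf Q$ under $\mathsf P_\infty$, it is the Shiryaev–Roberts–Pollak (SRP) procedure.

Pollak (1985) proved that the SRP procedure is within $o(1)$ of $\mathcal J^*(\gamma)$ as $\gamma\to\infty$. Moustakides, Polunchenko and Tartakovsky (2011) found numerically, for Gaussian and exponential data, that SR-$r$ can do slightly better. Its asymptotic optimality was studied by Tartakovsky, Pollak and Polunchenko (2012).

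Polunchenko and Tartakovsky (2010) showed that an SR-$r$ equalizer is exactly minimax. For a change from exponential rate 1 to rate 2, they constructed one for each $\gamma<(1-\frac12\log3)^{-1}\approx2.2188$ and showed that the SRP procedure is inferior in that range. The uniform-to-beta example in Polunchenko and Tartakovsky (2012) has the same likelihood ratio distributions. That survey also remarks that SR-$r$ is not optimal in general.

Recently, Tajer (2026) characterized $\mathcal J^*(\gamma)$ through an infinite-dimensional linear program, proved that it is attained, and constructed nearly optimal rules with time-varying weights and boundaries. He obtained explicit solutions for certain likelihood ratios bounded away from zero, including a Bernoulli example in which the optimum beats the constant-threshold SR class. To our knowledge, it has remained undecided at which levels an SR-type procedure is minimax for Gaussian data, and whether the exponential example persists at larger levels.

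We answer both questions. Section 2 reduces minimaxity to the identities (5) below. The main work is to decide when these identities can hold. Numerical evidence cannot exclude exceptional thresholds and starting points, so an argument covering all of them is needed. Theorem 2 gives the exact range of minimaxity for exponential data, and Theorem 3 shows that the range is empty for Gaussian data.

## 2. A criterion for optimality and integral equations for the delays

Fix $A$, and put $\delta(x)=\mathsf E_0T^x$ and $\bar\delta(x)=\delta(x)1_{\{x<A\}}$. The time $T^x$ is nonincreasing in $x$. It has geometric tails, since a run of $\lceil A\rceil$ likelihood ratios above 1 forces an alarm. Hence $\delta$ is bounded and nonincreasing. Define
$$
Kf(x)=\mathsf E_\infty\big[f((1+x)\Lambda_1);\ (1+x)\Lambda_1<A\big].
$$
As in Moustakides, Polunchenko and Tartakovsky (2011), the Markov property gives
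$$
\delta(x)=1+\mathsf E_0\bar\delta((1+x)\Lambda_1),\qquad D_\nu(T^r)=\frac{K^\nu\delta(r)}{K^\nu1(r)}. \tag{2}
$$

The first lemma is due to Polunchenko and Tartakovsky (2010). We include a short verification that covers randomized competitors.

**Lemma 1.** *If $r<A$ and $T^r$ is an equalizer with $\mathsf E_\infty T^r=\gamma>1$, then $T^r$ is minimax at level $\gamma$.*

*Proof.* Let $U(x)=\int_x^\infty\bar\delta(y)\,dy$. By (2), the function $\mathsf E_\infty U((1+x)\Lambda_1)-U(x)-1-x$ has derivative $\bar\delta-\delta$ almost everywhere. It therefore equals a constant $-c$ on $[0,A]$ and is at most $-c$ elsewhere. Thus
$$
U(R_n^r)+\sum_{k<n}(c-1-R_k^r)
$$
is a $\mathsf P_\infty$-supermartingale, and a martingale up to $T^r$. A change of measure gives
$$
\mathsf E_\infty\sum_{k<T}(1+R_k^r)=r\mathsf E_0T+\sum_{\nu\ge0}\mathsf E_\nu(T-\nu)^+\le\mathcal J_{\rm P}(T)(r+\mathsf E_\infty T),
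$$
with equality for an equalizer. With $d=\mathcal J_{\rm P}(T^r)$, optional stopping yields $U(r)=c\gamma-d(r+\gamma)$. In particular $c>d$.

Suppose $\mathsf E_\infty T\ge\gamma$ and $d'=\mathcal J_{\rm P}(T)\le d$. Optional stopping at $T\wedge N$, with $N\to\infty$, gives $c\gamma-d'(r+\gamma)\le U(r)$. Hence $d'\ge d$. ∎

**Lemma 2.** *Let $\mathsf E_\infty T\ge\gamma>1$ and $\mathcal J_{\rm P}(T)\le d<\infty$. If $\mathsf E_\infty T>\gamma$ or $\mathsf E_0T<d$, then $\mathcal J^*(\gamma)<d$.*

*Proof.* Equivalence of the laws implies $d>1$. Suppose $\mathsf E_\infty T>\gamma$, and let $G$ be independent of everything else with $\mathsf P(G>n)=(1-\eta)^n$. For small $\eta>0$, the ARL of $T\wedge G$ is at least $\gamma$. By Jensen's inequality, for every $\nu$,
$$
D_\nu(T\wedge G)\le\frac{1-(1-\eta)^d}{\eta}<d .
$$

Now suppose $\mathsf E_0T<d$. With a small probability $\varepsilon$, discard $X_1$ and apply $T$ to $X_2,X_3,\dots$; otherwise use $T$. Both the ARL and $D_0$ increase by $\varepsilon$. For $\nu\ge1$ the new delay is a weighted average of $D_\nu(T)$ and $D_{\nu-1}(T)$. The first case now applies. ∎

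**Theorem 1.**

(i) *A minimax SR-type procedure coincides almost surely with an SR-$r$ procedure. If the support of $\Lambda_1$ is an interval, the SRP procedure is not minimax at any level.*

(ii) *Suppose the support of $\Lambda_1$ is an interval with left endpoint $0$. An SR-type procedure $T$ is minimax at level $\gamma$ if and only if $R_0$ is almost surely constant, $\mathsf E_\infty T=\gamma$, and $T$ is an equalizer.*

*Proof.* (i) We use the classical rearrangement argument. Replace $R_1$ by the nondecreasing function $\widetilde R_1$ of $\Lambda_1$ that has the same $\mathsf P_\infty$-law, and continue with (1). This preserves the ARL and all $D_\nu$ with $\nu\ge1$. Moreover,
$$
\mathsf E_0T=1+\int_0^\infty\mathsf E_\infty[\Lambda_1;\ \bar\delta(R_1)>s]\,ds .
$$
The event $\{\bar\delta(\widetilde R_1)>s\}$ has the same probability as $\{\bar\delta(R_1)>s\}$ and consists of the smallest values of $\Lambda_1$. Since $F$ is continuous, the Neyman–Pearson lemma shows that the replacement strictly reduces $\mathsf E_0T$, unless $\bar\delta(R_1)=\bar\delta(\widetilde R_1)$ almost surely.

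By Lemma 2, a minimax procedure must be in this exceptional case. Then $\delta(R_0)=1+\mathsf E_\infty[\Lambda_1\bar\delta(\widetilde R_1)\mid R_0]$ is constant. The times $T^x$ are ordered in $x$, so those with equal means agree almost surely. This proves the first assertion.

A quasi-stationary law has no atoms. Thus, if the SRP procedure $T$ is minimax, there are $x<x'$ with $T^x=T^{x'}=T$ almost surely. It follows that
$$
F(A/(1+x'))=F(A/(1+x))=\mathsf P_\infty(T>1)\in(0,1),
$$
so the support of $\Lambda_1$ has a gap.

(ii) First, $\delta$ is strictly decreasing. If $\delta(x)=\delta(x')$ with $0<x<x'$, then (2) gives $\bar\delta((1+x)\Lambda_1)=\bar\delta((1+x')\Lambda_1)$ almost surely. The monotone function $\bar\delta$ is then constant on the interior of the support of $(1+x)\Lambda_1$. This support reaches $0$, so the constant is at least $\delta(x)$, contradicting (2).

By (2), $T^r$ is an equalizer with delay $d$ exactly when $K^\nu(\delta-d)(r)=0$ for all $\nu\ge0$. The cases $\nu=0,1$ and strict monotonicity force $0<r<A$. Sufficiency now follows from Lemma 1.

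For necessity, part (i) and Lemma 2 give $R_0=r$, $\mathsf E_\infty T=\gamma$ and $D_0(T)=d:=\mathcal J_{\rm P}(T)$. Suppose $D_k(T)<d$ for some $k\ge1$. Write $C=1+R_{k-1}$ and $\xi=(\Lambda_k,\Lambda_{k+1})$. Then $R_{k+1}=R(\xi)$, where $R(u,v)=v(1+Cu)$.

Take $c$ in the support of $C$ on $\{T>k-1\}$. Choose small $u>u'>0$ and small $v,v'>0$ with
$$
\frac{1+cu}{1+cu'}<\frac{v'}v<\frac u{u'} .
$$
By continuity, there are neighborhoods $O$ of $(u,v)$ and $O'$ of $(u',v')$, and an event $H=\{T>k-1,\ |C-c|<\eta\}$ of positive probability, with the following property. On $H$, all $(u,v)\in O$ and $(u',v')\in O'$ satisfy
$$
uv>u'v',\qquad R(u,v)<R(u',v')<A,\qquad Cu<A,\qquad Cu'<A. \tag{3}
$$

Draw an independent $\xi'$ with the $\mathsf P_\infty$-law of $\xi$. If $H$ occurs and one of $\xi,\xi'$ lies in $O$ and the other in $O'$, replace $R_{k+1}$ by $R(\xi')$ with probability $\varepsilon$. Decisions up to time $k$ are unaffected. By exchangeability, the ARL and all $D_\nu$ with $\nu>k$ are unchanged.

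For $\nu\le k$, write $Y_\nu(\xi)=\Lambda_{\nu+1}\cdots\Lambda_{k+1}$. The change in $\mathsf E_\nu(T-\nu)^+$ is
$$
\varepsilon\,\mathsf E_\infty\Big[\{Y_\nu(\xi)-Y_\nu(\xi')\}\{\delta(R(\xi'))-\delta(R(\xi))\};\ H,\ \xi\in O,\ \xi'\in O'\Big]. \tag{4}
$$
By (3), this is negative for every $\nu<k$, and it is $O(\varepsilon)$ for $\nu=k$. For small $\varepsilon$ the new procedure has $\mathcal J_{\rm P}\le d$ and $D_0<d$. Lemma 2 then contradicts minimaxity. ∎

*Remark.* The improvements do not depend on allowing randomization. Keep the first $N$ binary digits of $F(\Lambda_1)$ and split the remaining digits into two sequences. Use one to complete an approximation $\Lambda_1^{(N)}$ of $\Lambda_1$, and the other as the randomization. This preserves the ARL and $D_\nu$ for $\nu\ge1$. For the procedures constructed above, the mean delay given $\Lambda_1$ and the randomization is bounded. So $D_0$ changes by $O(\mathsf E_\infty|\Lambda_1^{(N)}-\Lambda_1|)$, which tends to zero.

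Both models below satisfy the support condition of Theorem 1(ii). It therefore remains to decide whether there is an $r\in(0,A)$ such that
$$
K^\nu g(r)=0\quad\text{for all }\nu\ge0,\qquad\text{where } g=\delta-d,\quad d=\delta(r)>1. \tag{5}
$$

## 3. The exponential model

Let $f_\infty(x)=e^{-x}$ and $f_0(x)=\theta e^{-\theta x}$ for $x\ge0$, where $\theta>1$. Put $\alpha=1/(\theta-1)$ and
$$
\kappa(dy)=\alpha\theta^{-\alpha}y^{\alpha-1}(1+y)^{-\alpha}\,dy .
$$
For $0<A\le\theta$, define
$$
\Gamma(A)=1+\frac{(A/\theta)^\alpha(1+A)^{-\alpha/\theta}}{1-\kappa((0,A))},\qquad\gamma^*(\theta)=\Gamma(\theta).
$$
The function $\Gamma$ increases continuously from $1$ to $\gamma^*(\theta)$.

**Theorem 2.**

(i) *Let $\theta>1$ and $1<\gamma\le\gamma^*(\theta)$. The SR-$r$ procedure with $\Gamma(A)=\gamma$ and $r=(1+A)^{1/\theta}-1$ is minimax at level $\gamma$.*

(ii) *Let $1<\theta\le2$. The procedures in (i) are the only minimax SR-type procedures. In particular, no SR-type procedure is minimax at any level $\gamma>\gamma^*(\theta)$.*

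Part (i) is the construction of Polunchenko and Tartakovsky (2010), who also noted that it extends to $\theta\ne2$. The new assertion is (ii).

*Proof.* For $0\le y\le\theta$, we have $\mathsf P_\infty(\Lambda_1\le y)=(y/\theta)^\alpha$ and $\mathsf P_0(\Lambda_1\le y)=(y/\theta)^{\alpha+1}$. With $m(x)=\theta(1+x)$, the first equation in (2) becomes
$$
\delta(x)=1+M(m(x)),\qquad M(y)=\frac{\alpha+1}{y^{\alpha+1}}\int_0^y\bar\delta(s)s^\alpha\,ds. \tag{6}
$$

Suppose $A\le\theta$. Then $\delta(x)-1$ is proportional to $(1+x)^{-\alpha-1}$. For every $n\ge1$, the $\mathsf P_\infty$-density of $R_n^r$ given $T^r>n$ is $\alpha y^{\alpha-1}A^{-\alpha}$. Under this density the mean of $(1+y)^{-\alpha-1}$ is $(1+A)^{-\alpha}$. Thus $T^r$ is an equalizer exactly when $1+r=(1+A)^{1/\theta}$.

The probability of surviving the first step is $(A/m(r))^\alpha$, and the conditional probability of surviving each later step is $\kappa((0,A))$. The ARL of the equalizer is therefore $\Gamma(A)$, which proves (i).

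For (ii), assume that $A>\theta$ and that (5) holds. We derive a contradiction in five steps. Restrict $\kappa$ to $(0,A)$, write $\eta(u)=\int u\,d\eta$ for a measure $\eta$, and put
$$
y_*=A/\theta-1,\qquad J=(y_*,A),\qquad D=d-1,\qquad t(x)=(1+x)^\alpha g(x).
$$
Define the operators
$$
Vu(x)=\int_{m(x)\wedge A}^Au\,d\kappa,\qquad Lu=\kappa(u)-Vu .
$$
Then (5) says that $L^\nu t(r)=0$ for all $\nu\ge0$. The function $t$ is positive on $[0,r)$ and negative on $(r,A)$.

For $y\in J$, (6) gives
$$
\beta(y):=\delta(y)-1=\beta_*\Big(\frac A{m(y)}\Big)^{\alpha+1},\qquad -t'(y)=(1+y)^{\alpha-1}\{\alpha D+\beta(y)\}>0, \tag{7}
$$
where $\beta_*=M(A)\ge1$.

*Step 1: three orthogonality relations.* We first show that $r<y_*$. Otherwise $\kappa(t)=Lt(r)=0$. Then $Lt\ge0$, with strict inequality on $[0,y_*)$, and so $L^2t(r)=\kappa(Lt)>0$, a contradiction. Since $\delta$ is strictly decreasing, it follows that $1\le\beta_*<D$.

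Let $V$ act on measures by $(\eta V)(u)=\eta(Vu)$. Then $\eta V$ has $\kappa$-density
$$
y\mapsto\eta([0,m^{-1}(y))), \tag{8}
$$
which is zero for $y\le\theta$. Let $\iota_r$ be the unit mass at $r$, and put $a_k=\iota_rV^k$ and $b_k=\kappa V^k$. When nonzero, these measures have supports beginning at the iterates $m^k(r)$ and $m^k(0)$, respectively.

Let $n$ and $p$ be the largest indices with $a_n\ne0$ and $b_p\ne0$. Then $1\le n\le p<\infty$, and $a_n,b_p$ are concentrated on $J$. Introduce the polynomials
$$
P_u(z)=\sum_{k=0}^n(-z)^ka_k(u),\qquad S_u(z)=\sum_{k=0}^p(-z)^kb_k(u).
$$

For small $z$, the function $w=\sum_\nu z^\nu L^\nu t$ satisfies $w(r)=0$ and $(I+zV)w=t+z\kappa(w)$. Hence $0=P_t+z\kappa(w)P_1$ and $\kappa(w)=S_t+z\kappa(w)S_1$. Eliminating $\kappa(w)$ gives
$$
z(P_tS_1-S_tP_1)=P_t .
$$
The coefficients of $z^{n+p+1}$ and $z^{n+p}$ on the left must therefore vanish. Put
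$$
c=\frac{a_n(1)}{b_p(1)},\qquad\tau=\frac{b_p(t)}{b_p(1)},\qquad\mu=cb_{p-1}-a_{n-1},\qquad\omega=\mu V=cb_p-a_n .
$$
The definition of $c$ and the two vanishing coefficients say, respectively, that
$$
\omega(1)=0,\qquad\omega(t)=0,\qquad\mu(t-\tau)=0. \tag{9}
$$

*Step 2: sign patterns.* We use variation-diminishing arguments of the kind developed in Karlin (1968). Say that a measure has pattern *at most* $(+,-,+)$ if it has these weak signs on three consecutive intervals partitioning $[0,A)$, some possibly empty or degenerate. Other patterns are defined similarly. By (8), $V$ preserves each such property, because a cumulative mass starts at zero and is monotone on each interval.

Put $j=p-n$. Since $\mu=(cb_j-\iota_r)V^{n-1}$, both $\mu$ and $\omega$ have pattern at most $(+,-,+)$.

Next, $\omega\ne0$. Otherwise the supports of $a_n$ and $b_p$ agree, so $r=m^j(0)$. The cumulative mass of $cb_j-\iota_r$ is then zero before $r$ and negative just after $r$. Repeated use of (8) shows that $\omega$ is negative just after $m^n(r)$, a contradiction.

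As $t$ is strictly monotone on $J$, the first two relations in (9) force $\omega$ to change sign at least twice. Thus all three signs $+,-,+$ occur.

Let $\Omega(x)=\mu([0,x))$ and $h_*=\Omega(y_*)$. The density of $\omega$ is $\Omega\circ m^{-1}$, so $\Omega$ takes the signs $+,-,+$ on $(0,y_*)$. Consequently, $\mu$ also shows all three signs before $y_*$, the function $\Omega$ is nondecreasing on its last positive interval, and $h_*>0$.

The density of $\omega$ is therefore nonnegative on an initial interval and at most $h_*$ afterwards. Since $\omega(1)=0$, we obtain
$$
\omega((x,A))\le h_*\kappa((x,A)),\qquad x\in J. \tag{10}
$$

*Step 3: the case $p=1$.* Here $n=1$, $\mu=c\kappa-\iota_r$ and $y_*\le\theta<m(r)$. From $Lt(r)=0$ and (9), we have $\kappa(t)=a_1(t)=\tau a_1(1)$. Since $t(r)=0$, the last relation in (9) becomes
$$
\tau\{1-c\kappa((0,m(r)))\}=0 .
$$
Now $\tau<0$, so $c\kappa((0,m(r)))=1$. This gives $h_*=c\kappa((0,y_*))-1<0$, a contradiction. From now on $p\ge2$, that is, $y_*>\theta$.

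*Step 4: an oscillation inequality.* Let $B(x)=b_p([0,x))/b_p(1)$ and $c'=\mu(J)/b_p(1)\ge0$. The density of $\kappa V$ is nondecreasing, so $c\kappa-c'\kappa V$ has pattern at most $(+,-)$. Hence
$$
\mu-c'b_p=\{(c\kappa-c'\kappa V)V^j-\iota_r\}V^{n-1}
$$
has pattern at most $(+,-,+,-)$.

Before $y_*$ this measure equals $\mu$, which uses the first three signs. On $J$ it therefore has pattern at most $(+,-)$, and its mass there is zero. It follows that $\Omega(x)-h_*\ge\mu(J)B(x)$ on $J$. Since $b_p$ has a nondecreasing density,
$$
\Omega(x)-\Omega(A)B(x)\ge h_*\{1-B(x)\}\ge h_*\frac{\kappa((x,A))}{\kappa(J)},\qquad x\in J. \tag{11}
$$

Integration by parts turns the last relation in (9) into $\int_0^A\{\Omega-\Omega(A)B\}t'\,dx=0$. By (7) and (11),
$$
\int_0^{y_*}\Omega\,t'\,dx\ge\frac{h_*}{\kappa(J)}\int_J\kappa((x,A))\,|t'(x)|\,dx. \tag{12}
$$

To evaluate the left side, note that $yM'(y)=(\alpha+1)\{\delta(y)-M(y)\}$ for $y<A$. Differentiating $t(x)=(1+x)^\alpha\{M(m(x))-D\}$ gives, for $x<y_*$ and $y=m(x)$,
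$$
t'(x)\,dx=\{\theta t(y)+W(y)\}\,\kappa(dy),\qquad W(y)=(1+y)^\alpha\Big\{1+\frac{d-M(y)}\alpha\Big\}.
$$
The left side of (12) is thus $\omega(\theta t+W)=\omega(W)$.

On $J$, a further differentiation gives
$$
\rho(y):=\frac{W'(y)}{|t'(y)|}=\frac{\alpha+D-\beta(y)+(1/\alpha+\theta/y)\{M(y)-\delta(y)\}}{\alpha D+\beta(y)}. \tag{13}
$$
Since $M\ge\delta$ and $\beta\le\beta_*$ on $J$, we have $\rho\ge\rho_0:=(\alpha+D-\beta_*)/(\alpha D+\beta_*)$. The relations $\omega(1)=\omega(t)=0$ yield
$$
\omega(W)=\int_J\omega((x,A))\,\{\rho(x)-\rho_0\}\,|t'(x)|\,dx .
$$
Combining this with (10) and (12), we conclude that
$$
\kappa(J)\,\sup_J(\rho-\rho_0)\ge1. \tag{14}
$$

*Step 5: inequality (14) fails for $\theta\le2$.* Now $\alpha\ge1$. Fix $y\in J$ and let $x=m^{-1}(y)$. Induction in (1) gives $R_k^x/y\ge R_k^{y_*}/A$ for $k\ge1$. So $R^x$ reaches $y$ no later than $T^{y_*}$, after which its mean remaining time under $\mathsf P_0$ is at most $\delta(y)$. Hence $\delta(x)\le\delta(y_*)+\delta(y)$, that is,
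$$
M(y)-\delta(y)\le\beta_* .
$$

Put $q=A/m(y)<1$, $P=q^{\alpha+1}$ and $s=\beta_*/D<1$. Because $y_*>\theta$,
$$
\frac\theta y\le\frac{1+\theta}{1+y}\le q,\qquad q\ge\frac{1+\theta}{1+\theta+\theta^2}\ge\frac37 .
$$
Using $D\ge1$ in (13), we get
$$
\rho(y)-\rho_0\le\frac{(2\alpha+1)(1-P)s}{(\alpha+Ps)(\alpha+s)}+\frac{(1/\alpha+q)s}{\alpha+Ps}.
$$
Both terms increase with $s\in(0,1]$, the first because $Ps^2\le\alpha^2$. Therefore
$$
\rho(y)-\rho_0\le\frac{\frac{2\alpha+1}{\alpha+1}(1-P)+\frac1\alpha+q}{\alpha+P}\le\frac95+\frac1{2\alpha}. \tag{15}
$$

To check the last inequality, fix $q$ and let $\Phi(\alpha)$ be the numerator minus $(\frac95+\frac1{2\alpha})(\alpha+P)$. Then $\Phi(1)=\frac15+q-\frac{19}5q^2<0$ for $q\ge\frac37$. Also,
$$
\Phi'(\alpha)=\Big\{\frac{1-P}{(\alpha+1)^2}+\frac P{2\alpha^2}-\frac1{\alpha^2}\Big\}-\frac95+\Big(\frac{19}5+\frac1{2\alpha}-\frac1{\alpha+1}\Big)P\log\frac1q .
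$$
The expression in braces is nonpositive and $P\log(1/q)\le1/(2e)$. So $\Phi'\le-\frac95+\frac{19}{10e}<0$ for $\alpha\ge1$, which proves (15).

Finally, put $q_A=A/m(A)$. Bounding $\{y/(1+y)\}^{\alpha-1}$ by its value at $A$ gives
$$
\kappa(J)\le\Big(1+\frac1A\Big)q_A^\alpha\log q_A^{-\alpha}\le\frac{1+1/A}e .
$$
Since $A>\theta(1+\theta)$,
$$
\frac1{\kappa(J)}\ge e\Big(1-\frac1{1+\theta+\theta^2}\Big)>\frac95+\frac{\theta-1}2. \tag{16}
$$
For the last inequality, the middle expression is concave in $\theta$, and at the endpoints $\theta=1,2$ we have $2e/3>1.8$ and $6e/7>2.3$.

As $\theta-1=1/\alpha$, the bounds (15) and (16) contradict (14). Thus no SR-$r$ procedure with $A>\theta$ is an equalizer, and Theorem 1(ii) completes the proof. ∎

For $\theta=2$ the critical level is
$$
\gamma^*(2)=1+\frac1{\sqrt3\,(1-\frac12\log3)}\approx2.2810,
$$
attained at $A=2$ and $r=\sqrt3-1$. The same conclusion holds in the uniform-to-beta example.

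*Remark.* The restriction $\theta\le2$ enters only in Step 5. For $\theta>2$, Steps 1–3 exclude the thresholds $\theta<A\le\theta(1+\theta)$. We do not settle larger thresholds in that case.

## 4. The Gaussian model

Let $f_\infty$ and $f_0$ be the $N(0,1)$ and $N(\sigma,1)$ densities, where $\sigma>0$. Every Gaussian mean shift with a fixed nonsingular covariance reduces to this case. The kernel of $K$ is
$$
k(x,y)=\frac1{\sigma y\sqrt{2\pi}}\exp\Big\{-\frac{[\log y-\log(1+x)+\sigma^2/2]^2}{2\sigma^2}\Big\},\qquad k(x,0)=0 .
$$

We use the following theorem of Gantmacher (1936); see also Pinkus (1996). Suppose a continuous kernel on $[0,A]^2$ satisfies $\det[k(x_i,y_l)]>0$ for all strictly increasing tuples in $(0,A)$. Then:

- its nonzero eigenvalues are algebraically simple and form an infinite sequence $\lambda_1>\lambda_2>\cdots\downarrow0$;
- the eigenfunction $e_j$ has exactly $j-1$ zeros in $(0,A)$, all of them sign changes;
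- $e_j$ and $e_{j+1}$ have no common zero in $(0,A)$;
- a nonzero combination of $e_1,\dots,e_N$ has at most $N-1$ zeros in $(0,A)$.

Up to positive factors depending on one variable only, our kernel is $\exp\{\sigma^{-2}\log(1+x)\log y\}$. The theorem therefore applies to it and to its transpose. We denote the eigenfunctions of the transpose by $h_j$.

**Theorem 3.** *In the Gaussian model, for every $\sigma>0$, $A>0$ and $r\ge0$, the SR-$r$ procedure is not an equalizer. Consequently, for every $\gamma>1$, every SR-type procedure $T$ with $\mathsf E_\infty T\ge\gamma$ satisfies $\mathcal J_{\rm P}(T)>\mathcal J^*(\gamma)$.*

*Proof.* By Theorem 1(ii), it suffices to contradict (5). Under (5), the function $z\mapsto[(z-K)^{-1}g](r)$ vanishes for large $z$, and hence on the whole resolvent set. Its residue at $\lambda_j$ gives $e_j(r)\int_0^Ah_jg\,dx=0$. Consecutive eigenfunctions cannot both vanish at $r$, so
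$$
\int_0^Ah_jg\,dx=0\quad\text{for infinitely many }j. \tag{17}
$$
We show that this is impossible.

*Step 1: comparing the two sides of the threshold.* Extend $h_j$ to $(0,\infty)$ by
$$
\lambda_jh_j(y)=\int_0^Ah_j(x)k(x,y)\,dx. \tag{18}
$$
The $\mathsf P_0$-law of $\Lambda_1$ is the $\mathsf P_\infty$-law of $e^{\sigma^2}\Lambda_1$. Hence (2) gives
$$
g(x)=\int_0^\infty k(x,y)f(y)\,dy,\qquad f(y)=\bar\delta(e^{\sigma^2}y)+1-d .
$$
For the indices in (17), it follows that $\int_0^\infty h_jf\,dy=0$. Note that $f=1-d\ne0$ on $[A,\infty)$.

Put $b=\log A+\sigma^2/2$ and fix an integer $N\ge1+2|b|/\sigma^2$. The functions $\delta$ and $e_j$ are smooth on $[0,A]$, being Gaussian convolutions of bounded functions evaluated at $\log(1+x)$. Thus $f$ is smooth near zero. We claim that some $\varphi\in\operatorname{span}(e_1,\dots,e_N)$ matches its first $N$ Taylor coefficients at zero.

By dimension, it suffices to show that $\varphi(x)=O(x^N)$ implies $\varphi=0$. Write $\varphi=K\psi$ with $\psi$ in the same span. With $u=\log(1+x)$,
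$$
\varphi(x)=\frac{e^{-u^2/2\sigma^2}}{\sigma\sqrt{2\pi}}\int_{-\infty}^be^{uz/\sigma^2}e^{-z^2/2\sigma^2}\psi(e^{z-\sigma^2/2})\,dz .
$$
If this is $O(u^N)$, then $e^{-z^2/2\sigma^2}\psi(e^{z-\sigma^2/2})$ is orthogonal on $(-\infty,b)$ to all polynomials of degree below $N$. Since $\psi$ has at most $N-1$ sign changes, this forces $\psi=0$ and proves the claim.

We therefore have $|f(y)-\varphi(y)|\le C(y/A)^N$ on $(0,A)$. For $j>N$, the function $h_j$ is orthogonal to $\varphi$ on $(0,A)$. So infinitely many $j$ satisfy
$$
\Big|\int_A^\infty h_j\,dy\Big|\le C'\int_0^A|h_j(y)|\,(y/A)^N\,dy, \tag{19}
$$
where $C'=C/(d-1)$ does not depend on $j$. We consider only these indices from now on.

*Step 2: factorization.* Substitute $y=Ae^s$ and $v=\sigma^{-2}\log(1+x)$ in (18). This gives
$$
h_j(y)\,dy=G(s)H_j(s)\,ds,\qquad G(s)=e^{-(s+b)^2/2\sigma^2},\qquad H_j(s)=\int_0^\ell e^{sv}w_j(v)\,dv,
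$$
where $\ell=\sigma^{-2}\log(1+A)$. The continuous function $w_j$ has $j-1$ sign changes, and $H_j$ has $j-1$ distinct negative zeros $-t_1,\dots,-t_{j-1}$.

We remove these zeros by the argument behind Laguerre's rule of signs. If $\int_0^\ell e^{s_0v}w(v)\,dv=0$, put $\widetilde w(v)=-e^{-s_0v}\int_0^ve^{s_0u}w(u)\,du$. Then
$$
\int_0^\ell e^{sv}w(v)\,dv=(s-s_0)\int_0^\ell e^{sv}\widetilde w(v)\,dv .
$$
Since $\widetilde w$ vanishes at both endpoints, Rolle's theorem shows that it has fewer sign changes than $w$. After $j-1$ steps the remaining function has one sign.

Normalize $h_j$ so that $H_j(1)=1$. Then, for a probability measure $\pi_j$,
$$
H_j(s)=\prod_{i=1}^{j-1}\frac{s+t_i}{1+t_i}\int_0^\ell e^{(s-1)v}\,\pi_j(dv). \tag{20}
$$
In particular, $H_j$ is positive and nondecreasing on $[0,\infty)$, and $|H_j(-s)|\le H_j(s)$ for $s\ge0$.

*Step 3: compactness.* We have $G(-s)=e^{2bs/\sigma^2}G(s)$. By the choice of $N$, (19) implies
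$$
\int_0^\infty H_jG\,ds\le C'\int_0^\infty e^{-s}H_jG\,ds .
$$
Choose $s_1\ge1$ with $C'e^{-s_1}\le\frac12$. Then $\int_0^\infty H_jG\le2C'\int_0^{s_1}H_jG$, and monotonicity gives
$$
H_j(s_1+1)\int_{s_1+1}^\infty G\,ds\le2C'H_j(s_1)\int_0^{s_1}G\,ds .
$$
On the other hand, (20) gives
$$
\frac{H_j(s_1+1)}{H_j(s_1)}\ge1+\frac1{s_1}\sum_{i=1}^{j-1}\frac1{1+t_i}.
$$
The sums on the right are thus bounded by a constant $S$ independent of $j$. Returning to (20), we obtain
$$
|H_j(s)|\le e^{(S+\ell)|s-1|},\qquad s\in\mathbb C .
$$

By Montel's theorem, a subsequence of the $H_j$ converges locally uniformly to an entire function $H$ with $H(1)=1$. The Gaussian factor $G$ allows dominated convergence, so along this subsequence $h_j\to h$ in $L^1(0,A)$. We have $h\ne0$, because a nonzero entire function cannot vanish on the negative half-line.

Since $\lambda_j\to0$, (18) gives $\int_0^Ah(x)k(x,y)\,dx=0$ for $0<y<A$. In the variables of Step 2, the Laplace transform of a nonzero finite measure on $[0,\ell]$ then vanishes on a half-line. This is impossible, and the proof is complete. ∎
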